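\documentclass[onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}{Problem}
\def\remark{\noindent\textbf{Remark. }}
\def\pf{\noindent{\sc Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\rqed}{\hfill$\triangle$\medskip}
\def\Z{\mathbb Z}
\def\Ds{D_{\rm sum}}
\def\Dm{D_{\max}}
\def\Ts{T_{\rm sum}}
\def\Tm{T_{\max}}

\begin{document}
\title{Optimal Multi-Robot Path Planning with Two Groups: Linear Structure and Limits of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multi-robot path planning (MPP) on an $N$-vertex graph with two groups of interchangeable robots, and ask how well the total arrival time, the makespan, the total distance, and the maximum distance can be approximated. Our structural result is that two groups can simulate any system of linear equations over the integers. Together with Song's hardness theorem for syndrome decoding, this shows that all four objectives are NP-hard to approximate within $N^{\delta}$ for some $\delta>0$, even on fully occupied grids with obstacles. Indeed, it is NP-hard to tell whether three time steps suffice or the average robot must move more than $N^\delta$ times. Unless the closest vector problem can be approximated within a polynomial factor in polynomial time, none of the objectives has a polynomial-time $N^{1-\varepsilon}$-approximation for any $\varepsilon>0$. This exponent is best possible on fully occupied graphs, where we compute in polynomial time one plan that is within a factor $14N$ of optimal for all four objectives.
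\end{abstract}

\section{Introduction}
This paper concerns the approximability of {\em multi-robot path planning on graphs} (MPP) with two groups of robots. Every robot is red or blue, and the goal prescribes which vertices are to hold which color. Robots move synchronously along edges. They may not share a vertex or pass each other on an edge, but they may rotate along a fully occupied cycle.

Yu and LaValle \cite{YL15} proved that four objectives are NP-hard for labeled robots: total arrival time, makespan, total distance, and maximum distance. They showed that two groups are enough to make the time objectives hard, and conjectured the same for the distance objectives. They also recommended looking for approximations. With one group, makespan and total distance are minimized exactly by network flow \cite{YL13}, so two groups are a natural place to look first. We show that the second group already rules out good approximations for all four objectives.

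{\bf Related work.} Feasibility can be decided in polynomial time for labeled pebble motion \cite{KMS84}, for its colored version \cite{GH10}, and for labeled motion with rotations \cite{YR15}. With two groups, the time objectives remain NP-hard on planar graphs \cite{Yu16} and on grids with obstacles \cite{Geft23}. Geft \cite{Geft26} recently proved that total distance, makespan, and total arrival time are NP-hard for two groups on trees, which settles the total distance half of the conjecture. To our knowledge, the maximum distance half has remained open. Ma \cite{Ma26} showed that total arrival time is NP-hard even for one group.

Much less is known about approximation. The makespan has a constant-factor approximation on rectangular grids without obstacles \cite{DFKMS19}. On general graphs with two groups, it is NP-hard to approximate within $4/3-\varepsilon$ \cite{MTSKK16}, and in fact within $3/2-\varepsilon$ \cite{TG25}. We know of no earlier superconstant lower bound for two groups under any of the four objectives.

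Our starting points come from coding and lattice theory. Polynomial-factor NP-hardness of syndrome decoding and of the closest vector problem (CVP) was proved in \cite{OAI26}, and Song \cite{Song26} raised the exponents. Our simulation is in the spirit of the classical theorems that two-commodity flow is NP-hard over the integers \cite{EIS76} and captures linear programming over the reals \cite{Itai78}. It borrows from \cite{YL15} the idea of representing a variable by a full cycle that can turn either way.

{\bf Contributions.} Let $N$ be the number of vertices. All of the following results are for two groups.
\begin{enumerate}
\item We turn any system of integer linear equations into an MPP instance. A $0/1$ solution yields a plan with three steps, and any plan of small total distance yields a small integer solution (Lemma~\ref{l:add} and Theorem~\ref{t:sim}).
\item For some $\delta>0$, all four objectives are NP-hard to approximate within $N^\delta$ on fully occupied grids with obstacles (Theorem~\ref{t:np}). The same holds on fully occupied graphs of maximum degree three, where the yes-instances are solvable in a {\em single} step. In particular, the conjecture of \cite{YL15} is true.
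\item On the same graphs, a polynomial-time $N^{1-\varepsilon}$-approximation for any of the objectives would solve the gap version of CVP within a polynomial factor in polynomial time (Theorem~\ref{t:cvp}). This would refute a basic assumption of lattice-based cryptography.
\item For every solvable fully occupied instance, a plan within a factor $14N$ of all four optima can be found in polynomial time (Theorem~\ref{t:alg}).
\end{enumerate}
Thus, under the lattice assumption, the best approximation ratio at full occupancy has exponent exactly one for each objective. Both lower bounds also hold for the number of moves in classical two-color pebble motion, which has no rotations.

Section~\ref{s:pre} fixes the definitions, and Section~\ref{s:str} gives the simulation. The lower bounds are in Section~\ref{s:hard} and the algorithm is in Section~\ref{s:alg}. Section~\ref{s:con} lists open questions.

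\section{Preliminaries}\label{s:pre}
\subsection{Path Planning with Two Groups}
Let $G$ be a connected simple graph with $N$ vertices. A {\em configuration} declares each vertex to be empty, to hold a red robot, or to hold a blue robot. In a {\em step}, each robot waits or moves to a neighboring vertex. No two robots may end the step on the same vertex, and no two may traverse the same edge.

\begin{problem}[Two-group MPP]
Given $G$ and configurations $x_I$ and $x_G$, find a {\em plan}, that is, a sequence of steps that turns $x_I$ into $x_G$.
\end{problem}

An instance is {\em fully occupied} if no vertex is empty. A step then consists of {\em rotations} of vertex-disjoint cycles of $G$, each by one position. In particular, no robot ever crosses a bridge. In {\em pebble motion}, a step must instead consist of a single robot moving to an empty vertex. A {\em grid graph}, or grid with obstacles, is a finite induced subgraph of the square lattice $\Z^2$. Our lower bounds hold for each of three classes:
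\begin{itemize}
\item[(A)] fully occupied instances on grid graphs;
\item[(B)] fully occupied instances on graphs of maximum degree three;
\item[(C)] pebble motion instances on grid graphs.
\end{itemize}

\subsection{Optimal Formulations}
The {\em arrival time} of a robot is the last step in which it moves, or $0$ if it never moves. Its {\em distance} is its number of moves. The objectives are the total arrival time $\Ts$, the largest arrival time (makespan) $\Tm$, the total distance $\Ds$, and the maximum distance $\Dm$. For class (C) we consider only $\Ds$. Every plan satisfies
\begin{equation}\label{e:obj}
\Ds\le \Ts\le N\,\Tm,\qquad \Ds\le N\,\Dm\le N\,\Tm .
\end{equation}
An {\em $f(N)$-approximation} for an objective is a polynomial-time algorithm that returns, for every solvable instance, a plan whose cost is at most $f(N)$ times the optimum.

\subsection{Syndrome Decoding and Closest Vectors}
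We reduce from two promise problems with a gap factor $f$.

\medskip
\noindent{\sc GapSD}$_f$ (binary syndrome decoding)\\
INSTANCE: A matrix $A\in\mathbb F_2^{p\times d}$, a vector $b\in\mathbb F_2^p$, and an integer $\kappa\ge1$.\\
YES: Some solution of $Ax=b$ has Hamming weight at most $\kappa$.\\
NO: Every solution has weight greater than $f(d)\kappa$.

\medskip
\noindent{\sc GapCVP}$_f$ (Euclidean closest vector)\\
INSTANCE: A nonsingular matrix $B\in\Z^{d\times d}$, a vector $t\in\mathbb Q^d$, and a rational $r>0$.\\
YES: $\|Bu-t\|_2\le r$ for some $u\in\Z^d$.\\
NO: $\|Bu-t\|_2>f(d)r$ for all $u\in\Z^d$.

\begin{theorem}[Song \cite{Song26}]\label{t:song}
For every fixed $0<\varepsilon<1$, {\sc GapSD} with factor $d^{1-\varepsilon}$ is NP-hard under deterministic polynomial-time many-one reductions.
\end{theorem}

By the {\em lattice assumption} we mean that there is no constant $c$ for which {\sc GapCVP} with factor $d^c$ can be solved in polynomial time. This is a standard conjecture \cite{MR09}. It follows from the same conjecture for the shortest vector problem \cite{GMSS99}.

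\section{Linear Structure of Two-Group MPP}\label{s:str}
Red robots are conserved, and so are blue robots. A long corridor filled with one color cannot cheaply conduct the other. A long corridor filled with alternating colors conducts both in nearly equal amounts. We use these facts to build linear equations, which we first put in a normal form.

A {\em sum system} has variables $z_1,\dots,z_n$. It consists of the condition $z_1=1$ and $m\ge1$ equations of the form $z_i+z_j=z_k$ with $i,j,k$ distinct. We call it {\em $\gamma$-far} if every integer solution satisfies $\sum_j|z_j|\ge\gamma n$.

\begin{lemma}\label{l:add}
From a system of linear equations with integer coefficients written in binary, one can compute in polynomial time a sum system that contains its variables and has the following properties. Every $0/1$ solution of the given system extends to a $0/1$ solution of the sum system. Every integer solution of the sum system restricts to a solution of the given system.
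\end{lemma}
\pf Introduce new variables $z_1,o,o'$ with $z_1+o=o'$ and $o'+o=z_1$. These equations force $o=0$, so that $x+o=x'$ expresses the equality $x=x'$.

Rewrite each given equation with nonnegative coefficients on both sides, treating the constant as a multiple of $z_1$. Expand the coefficients in binary. Each side is now a sum of terms $2^lx$, and we use a fresh copy of $x$ in every term. Call $l$ the level of the term.

Two terms $2^la$ and $2^lb$ on one side can be replaced by $2^ls$ and $2^{l+1}c$, where $s,c,a',b'$ are new variables subject to
\[
a'+c=a,\qquad b'+c=b,\qquad a'+b'=s .
\]
These equations imply $a+b=s+2c$. If $a,b\in\{0,1\}$, they have a $0/1$ solution with $c=ab$.

Apply this replacement level by level, from the bottom, until no level has two terms. Suppose that a side starts with $q$ terms of level at most $\ell$. The number of terms stays $q$, each level needs fewer than $q$ replacements, and each nonempty level keeps one term. So the process ends by level $\ell+q$.

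Finally, equate the two sides level by level, using a fresh variable forced to $0$ for any missing term. This implies the given equation. Conversely, for a $0/1$ solution of the given system, the two sides are binary expansions of the same number and so agree at every level.\qed

\begin{theorem}\label{t:sim}
Given a sum system with $n$ variables and $m$ equations, and an integer $\gamma\ge2$, one can construct in time polynomial in $n$, $m$, and $\gamma$ an instance of each of the classes (A), (B), and (C), with $N\le 3840\,\gamma m^2n^2$ vertices, such that the following hold.
\begin{itemize}
\item[(i)] If the system has a $0/1$ solution, then the instance of class (A) has a plan with $\Tm\le3$, that of class (B) has one with $\Tm\le1$, and that of class (C) has one with $\Ds\le6N$.
\item[(ii)] If the system is $\gamma$-far, then every plan for each of the instances has $\Ds\ge\gamma N/15$.
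\end{itemize}
\end{theorem}
\pf {\bf Instance construction.} We first draw a {\em skeleton} made of unit edges of $\Z^2$ (Fig.~\ref{f:eq}). We call its vertices {\em nodes}.

For each variable $z_j$, the skeleton contains {\em ring} $j$, the boundary of the rectangle $[4j,4j+2]\times[0,4m+1]$. Rings are oriented clockwise, so left sides point up and right sides point down. From ring $1$ we delete the edge between $(4,0)$ and $(5,0)$, which makes it a path.

Let the $e$-th equation be $z_i+z_j=z_k$. It has two horizontal {\em buses}, at heights $4e-3$ and $4e$, which run from abscissa $3$ to abscissa $4n+4$. For each $a\in\{4i,\,4j,\,4k+2\}$, the ring edge between $(a,4e-2)$ and $(a,4e-1)$ is called a {\em rung}. It is joined to the buses by the two {\em connectors}
\[
(a,4e-2),\ (a+1,4e-2),\ (a+1,4e-3)\qquad\text{and}\qquad (a,4e-1),\ (a+1,4e-1),\ (a+1,4e).
\]
The rungs of $z_i$ and $z_j$ point up, and the rung of $z_k$ points down. A node that lies on both a bus and a ring is a {\em crossing}.

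\begin{figure}[ht]
\centering
\begin{minipage}{0.68\textwidth}
\begin{verbatim}
         ring i          ring j          ring k
        :       :       :       :       :       :
4e    --x---+---x-------x---+---x-------x-------x---+--
        :   |   :       :   |   :       :       :   |
4e-1    o---+   :       o---+   :       :       o---+
        ^       :       ^       :       :       v
4e-2    o---+   :       o---+   :       :       o---+
        :   |   :       :   |   :       :       :   |
4e-3  --x---+---x-------x---+---x-------x-------x---+--
        :       :       :       :       :       :
\end{verbatim}
\end{minipage}
\caption{\label{f:eq}The part of the skeleton for $z_i+z_j=z_k$. Buses and connectors (solid) are red, and ring edges (dotted) are blue. The three rungs (arrows) alternate in color. Crossings are marked x.}
\end{figure}

Put $\lambda=32\gamma mn$ and scale the drawing by the odd number $L=4\lambda-1$. Each skeleton edge becomes a {\em corridor}, a lattice path $a_0,\dots,a_L$. We number the corridors of the rings clockwise and the others in either direction. At each crossing $v$, add the lattice point $v+(1,1)$, which creates the 4-cycle
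\begin{equation}\label{e:block}
v,\quad v+(1,0),\quad v+(1,1),\quad v+(0,1).
\end{equation}
For class (A), let $G$ be the grid graph induced by all these points. Its edges are those of the corridors and of the cycles (\ref{e:block}). It is connected because every bus meets every ring. The colors are as follows.
\begin{itemize}
\item On a rung, $a_i$ starts blue for even $i$ and red for odd $i$. Its goal color is the opposite one.
\item A crossing $v$ starts red and ends blue. The vertex $v+(1,1)$ starts blue and ends red.
\item Every other vertex of a ring is blue in both $x_I$ and $x_G$. All remaining vertices are red in both.
\end{itemize}

For class (B), omit the vertices $v+(1,1)$ and split each crossing into two nodes. One lies on the bus and is red in both configurations. The other lies on the ring and is blue in both. If the result is disconnected, link its components in a chain by edges between top corners of rings, using each corner at most once. These edges are bridges, so we may ignore them. The maximum degree is three.

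For class (C), take the instance of class (A) and add the lattice point $v+(1,-1)$ at every crossing $v$. These new vertices are empty in $x_I$ and $x_G$.

Since $n\ge3$, the number of corridors is at most $n(8m+6)+2m(4n+1)+12m\le28mn$. Each has $4\lambda$ vertices, and at most $8mn$ vertices lie on no corridor. Hence, in all three cases,
\begin{equation}\label{e:size}
N\le120\,mn\lambda=3840\,\gamma m^2n^2 .
\end{equation}

{\bf From a $0/1$ solution to a plan.} We begin with class (A).

{\em Step 1.} Consider an equation $z_i+z_j=z_k$ with $z_k=1$. Exactly one summand equals $1$, say $z_i$. The rungs of $z_i$ and $z_k$ in this equation, their four connectors, and the parts of the two buses between them form a cycle. Rotate it so that both rungs move forward. All vertices of the cycle outside the rungs are red. Each of the two rungs takes in a red robot at $a_0$ and releases a red robot from $a_L$. So these rungs reach their goal colors, and no other color changes. The cycles of different equations are disjoint, and we rotate them simultaneously. This treats every rung of every variable that equals $1$.

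{\em Step 2.} Rotate every cycle (\ref{e:block}) in the order listed. Its colors change from (red, red, blue, blue) to (blue, red, red, blue), as the goal requires. Now every ring is blue outside its rungs.

{\em Step 3.} Rotate ring $j$ counterclockwise for each $j$ with $z_j=0$. These rings are disjoint, and they are cycles because $j\ne1$. Each of their rungs takes in a blue robot at $a_L$ and releases a blue robot from $a_0$. It reaches its goal colors, and no other color changes. The configuration is now $x_G$.

For class (B), Step 2 is not needed. The cycles of Step 1 are disjoint from those of Step 3, so one step suffices.

For class (C), we imitate the rotations one at a time. Each cycle $C$ used above has a vertex $x$ that is adjacent to an empty vertex and, at the time of the rotation, has the same color as its predecessor on $C$. Indeed, $C$ passes through some crossing $v$, and we can take $x=v+(1,0)$ in Steps 1 and 2 and $x=v+(0,-1)$ in Step 3. Move the robot on $x$ to the empty vertex. Advance the other robots of $C$ in turn, starting with the predecessor. Then advance the new occupant of $x$ once more, and return the first robot to $x$. This takes $|C|+2\le2|C|$ moves and has the same effect on colors as the rotation. The three steps therefore take at most $6N$ moves. This proves (i).

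{\bf From a plan to an integer solution.} The following argument covers all three classes. By (\ref{e:size}),
\[
\lambda^2/4=8\gamma mn\lambda\ge\gamma N/15 ,
\]
so it suffices to consider a plan with $\Ds<\lambda^2/4$.

In any corridor, the vertices $a_2,\dots,a_{L-2}$ have degree two and are occupied in both $x_I$ and $x_G$. Robots cannot overtake one another there. Call the middle edge $a_{2\lambda-1}a_{2\lambda}$ the {\em gate}, and call the $2\lambda$ robots that start on $a_\lambda,\dots,a_{3\lambda-1}$ the {\em train} of the corridor.

We claim that every member of a train always stays fewer than $s=\lambda-2$ positions from its start. Otherwise, consider the first time that a member is $s$ positions away. By symmetry, say that it has gone from $a_p$ to $a_{p+s}$. So far it has stayed within $a_2,\dots,a_{L-2}$. For $1\le i\le s$, the robot that started on $a_{p+i}$ must by then have reached $a_{p+s+1}$. Hence $\Ds\ge s+s(s+1)/2\ge\lambda^2/4$, a contradiction.

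It follows that the train keeps its order and that no other robot gets between its members. Its first and last members never cross the gate, so only members of the train do. In $x_G$ the train again occupies consecutive vertices. It has therefore been shifted by some integer $\varphi$.

Let $\rho$ and $\beta$ be the net numbers of red and blue robots that cross the gate in the forward direction, so that $\rho+\beta=\varphi$. On buses and connectors, $\beta=0$. On ring corridors other than rungs, $\rho=0$.

On a rung, the robot that ends on $a_{2\lambda}$ is red and started on $a_{2\lambda-\varphi}$. So $\varphi$ is odd. If $\varphi>0$, the robots that changed sides started on $a_{2\lambda-\varphi},\dots,a_{2\lambda-1}$, and they include one more red than blue. If $\varphi<0$, they started on $a_{2\lambda},\dots,a_{2\lambda+|\varphi|-1}$, they include one more blue than red, and they crossed backward. In both cases,
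\begin{equation}\label{e:rung}
\rho=\beta+1\qquad\text{on every rung.}
\end{equation}

Deleting the gates splits $G$ into one piece for each node. Each piece holds the same number of red robots in $x_I$ and $x_G$, and the same number of blue robots. This is because half of a rung has $\lambda$ robots of each color in both configurations, and the changes at $v$ and $v+(1,1)$ cancel. Hence {\em both $\rho$ and $\beta$ are circulations on the skeleton}.

The circulation $\beta$ is supported on the rings, which are disjoint. So it has a constant value $\beta_j$ along ring $j$, and $\beta_1=0$ because ring $1$ is a path. Define $z_j=\beta_j+1$. Then $z_1=1$, and by (\ref{e:rung}) we have $\rho=z_j$ on every rung of ring $j$.

Now consider the horizontal cut of the skeleton between heights $4e-2$ and $4e-1$. It consists of ring edges, and $\rho$ vanishes on all of them except the three rungs of equation $e$. Two of these point up and one points down. The net red flow across the cut is zero, which says that $z_i+z_j=z_k$. Thus $z$ is an integer solution of the sum system.

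Ring $j$ has at least $8m$ corridors. On each of them, $\varphi$ equals $z_j-1$ or $2z_j-1$, so $|\varphi|\ge|z_j|-1$. Each of the $2\lambda$ members of the train moves at least $|\varphi|$ times, and different trains are disjoint. If the system is $\gamma$-far, then
\[
\Ds\ \ge\ 16m\lambda\sum_j(|z_j|-1)\ \ge\ 16mn\lambda(\gamma-1)\ \ge\ 8\gamma mn\lambda\ =\ \lambda^2/4 .
\]
This contradicts the choice of the plan and proves (ii).\qed

\remark In the instance of class (B), suppose that every robot moves at most once. The argument above then gives an integer solution with $|2z_j-1|\le1$ for every variable that has a rung. So a plan with $\Dm\le1$ exists exactly when the system has a $0/1$ solution. By Lemma~\ref{l:add} and the NP-hardness of $0/1$ linear equations \cite{Karp72}, this proves the maximum distance half of the conjecture in \cite{YL15} without using Theorem~\ref{t:song}.\rqed

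\remark If either group is removed from our instances of class (A) or (B), the other group can reach its goal in one step, whatever the sum system is. On a rung, the red robots would step backward, or the blue robots forward. The whole cost thus comes from the two groups obstructing each other. This agrees with the observation in \cite{YL15} that opposing traffic is the source of hardness.\rqed

\section{Hardness of Approximating the Four Objectives}\label{s:hard}
Theorem~\ref{t:sim} bounds the makespan in the yes case and the total distance in the no case, so one gap serves every objective. Suppose that the sum system has a $0/1$ solution. By (\ref{e:obj}) and part (i), an $f(N)$-approximation for any of our objectives and classes returns a plan with $\Ds\le6Nf(N)$. By part (ii), no such plan exists if the system is $\gamma$-far and
\begin{equation}\label{e:gap}
\gamma>90f(N).
\end{equation}
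Under (\ref{e:gap}), we can therefore tell the two cases apart by running the algorithm for its polynomial time bound and checking the output.

\subsection{NP-Hardness for a Polynomial Factor}
\begin{theorem}\label{t:np}
There is a constant $\delta>0$ such that, for two-group instances of class (A), it is NP-hard to distinguish those that have a plan with $\Tm\le3$ from those in which every plan has $\Ds>6N^{1+\delta}$. The same holds for class (B) with $\Tm\le1$, and for class (C) with $\Ds\le6N$, in place of $\Tm\le 3$. Consequently, all four objectives on (A) and on (B), and the total distance on (C), are NP-hard to approximate within $N^\delta$.
\end{theorem}
\pf {\bf Instance construction.} We reduce from {\sc GapSD} with factor $d^{4/5}$. By Gaussian elimination, we may assume that $Ax=b$ is solvable and that $p\le d$. If $\kappa\ge d^{1/5}$, a solvable instance cannot be a no-instance, so we assume $\kappa<d^{1/5}$. We also assume that $d$ exceeds a suitable constant, since the other instances can be decided directly.

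We must turn many nonzero entries into a large {\em average} entry. We do so with a norm embedding, a tool used for lattice problems by Regev and Rosen \cite{RR06}. Let $\mathcal H$ be a multiset of $O(d^4)$ vectors in $\{-1,1\}^d$ such that the coordinates of a random $h\in\mathcal H$ are uniform and 4-wise independent. (Evaluate all polynomials of degree at most three at $d$ points of a binary field with fewer than $2d$ elements, and keep one bit of each value.)

For $x\in\mathbb R^d$, the random variable $X=\langle h,x\rangle$ has $\mathbb EX^2=\|x\|_2^2$ and $\mathbb EX^4\le3\|x\|_2^4$. H\"older's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ then gives the fourth moment bound \cite{Berger97}
\begin{equation}\label{e:mom}
\mathbb E\,|\langle h,x\rangle|\ \ge\ \|x\|_2/\sqrt3 .
\end{equation}

Regard $A$ and $b$ as having integer entries $0$ and $1$, and form the system
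\begin{equation}\label{e:sd}
\sum_{j=1}^dA_{ij}x_j-2\sum_{l=1}^dw_{il}=b_i\quad(1\le i\le p),\qquad
\langle h,x\rangle+\kappa=\sum_{l=1}^{2\kappa}y_{hl}\quad(h\in\mathcal H).
\end{equation}
Lemma~\ref{l:add} turns it into a sum system, say with $n_0$ variables. Add $n_0$ copies of every $y_{hl}$, each constrained to equal $y_{hl}$. The copies make up at least half of all variables. Apply Theorem~\ref{t:sim} with $\gamma=\lfloor d^{1/4}\rfloor$. The result has $N\le d^{c_1}$ for an absolute constant $c_1\ge 1$. Set $\delta=1/(5c_1)$.

{\bf Many-one reduction.} In a yes-instance, take a $0/1$ vector $x$ of weight at most $\kappa$ with $Ax\equiv b\pmod 2$. Each entry of $Ax-b$ is an even number in $[0,d]$, and each $\langle h,x\rangle+\kappa$ lies in $[0,2\kappa]$. So (\ref{e:sd}) has a $0/1$ solution, and Theorem~\ref{t:sim}(i) applies.

In a no-instance, every integer solution of (\ref{e:sd}) has more than $d^{4/5}\kappa$ odd entries in $x$. Hence $\|x\|_2/\kappa>\sqrt{d^{4/5}/\kappa}>d^{3/10}$. By (\ref{e:mom}), the average of the numbers $|y_{hl}|$ is at least
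\[
\frac{\|x\|_2/\sqrt3-\kappa}{2\kappa}\ \ge\ \frac{d^{3/10}}{2\sqrt3}-\frac12\ \ge\ 2\gamma .
\]
Because of the copies, the sum system is $\gamma$-far. Since $\gamma>90d^{1/5}\ge90N^\delta$, every plan has $\Ds>6N^{1+\delta}$. The last assertion follows from (\ref{e:gap}).\qed

\subsection{Hardness for an Almost Linear Factor}
The size bound in Theorem~\ref{t:sim} is linear in $\gamma$. So the gap approaches $N$ when $\gamma$ is a high power of $mn$. To use this, we need sum systems whose size is a fixed power of the lattice dimension, whatever the gap and the bit length of the input are.

\begin{lemma}\label{l:cvp}
There is an absolute integer constant $c_0$ with the following property. Given a CVP instance $(B,t,r)$ of dimension $d\ge2$ and an integer $1\le g\le2^d$, one can compute in polynomial time a sum system with $n,m\le d^{c_0}$ such that:
\begin{itemize}
\item[(i)] if $t$ is within distance $r$ of $B\Z^d$, then the system has a $0/1$ solution;
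\item[(ii)] if the system has an integer solution with all $|z_j|\le g$, then $t$ is within distance $13gdr$ of $B\Z^d$.
\end{itemize}
\end{lemma}
\pf Scale so that $r=1$, and put $\Gamma=2^{d^2}$. After LLL reduction \cite{LLL82}, the columns of $B$ satisfy $\prod_i\|b_i\|_2\le\Gamma|\det B|$. Cramer's rule and Hadamard's inequality then give
\[
|x_i|\,\|b_i\|_\infty\le\Gamma\|Bx\|_2\qquad\text{for all }x\in\mathbb R^d .
\]
Translate $t$ by a lattice vector so that $t=B\tau$ with all $|\tau_i|\le1/2$. Every integer $u_i$ satisfies $|u_i|\le2|u_i-\tau_i|$. Hence, for $u\in\Z^d$,
\begin{equation}\label{e:lll}
\|Bu-t\|_2\le1\quad\Longrightarrow\quad|u_i|\,\|b_i\|_\infty\le2\Gamma\ \text{ for all }i .
\end{equation}

Define a matrix $B'$ column by column. If $\|b_i\|_\infty>2\Gamma$, let $b_i'=0$. Otherwise let $b_i'=k_ib_i$, where $k_i=\lceil1/(d\|b_i\|_\infty)\rceil$. Then $B'\Z^d\subseteq B\Z^d$, and all entries of $B'$ are at most $3\Gamma$ in absolute value.

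Suppose that $\|Bu-t\|_2\le1$ for some $u\in\Z^d$. For a column of the first kind, (\ref{e:lll}) gives $u_i=0$, and we put $u_i'=0$. For a column of the second kind, let $u_i'$ be $u_i/k_i$ rounded toward zero, so that $\|u_ib_i-u_i'b_i'\|_\infty\le(k_i-1)\|b_i\|_\infty\le1/d$. With $U=2d\Gamma$, we obtain
\begin{equation}\label{e:short}
\|B'u'-t\|_\infty\le2,\qquad\|u'\|_\infty\le U .
\end{equation}
In particular, $\|t\|_\infty\le2+3dU\Gamma$. If this last inequality fails, the hypothesis of (i) is false, and we output the sum system of the unsolvable equation $2x=1$.

Otherwise, put $Q=4dgU$ and round the entries of $QB'$ and $Qt$ to the nearest integers. Call the results $\widetilde B$ and $\widetilde t$. Their entries have $O(d^2)$ bits, and
\begin{equation}\label{e:round}
\|(\widetilde Bu-\widetilde t)-Q(B'u-t)\|_\infty\le Q\qquad\text{whenever }\|u\|_\infty\le4gU .
\end{equation}
By an {\em unknown of range $M$} we mean an expression $\sum_{l=0}^{\lfloor\log_2M\rfloor}2^l(\xi_l-\xi_l')$ in fresh variables. It takes every integer value in $[-M,M]$ on $0/1$ inputs. Its absolute value is at most $4gM$ when all inputs lie in $[-g,g]$.

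Apply Lemma~\ref{l:add} to the equations $\widetilde Bu-\widetilde t=y$, in which the $u_i$ are unknowns of range $U$ and the $y_i$ are unknowns of range $3Q$. The size of the result is bounded by a fixed power of $d$. Part (i) follows from (\ref{e:short}) and (\ref{e:round}). In part (ii), we have $\|u\|_\infty\le4gU$ and $\|y\|_\infty\le12gQ$. So (\ref{e:round}) gives $\|B'u-t\|_\infty\le12g+1\le13g$, and $B'u$ is a lattice vector.\qed

\begin{theorem}\label{t:cvp}
Under the lattice assumption, for every $\varepsilon>0$, none of the four objectives has an $N^{1-\varepsilon}$-approximation for two groups on class (A) or on class (B). The same holds for the total distance on class (C).
\end{theorem}
\pf Suppose that such an approximation exists, with $\varepsilon<1$. Let $a=\lceil(4c_0+1)/\varepsilon\rceil$. We solve {\sc GapCVP} with factor $d^{a+c_0+2}$. In bounded dimension, CVP is solvable exactly in polynomial time \cite{Kannan87}, so we assume that $d$ is large.

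Put $\gamma=d^a$ and $g=\gamma d^{c_0}\le2^d$, and apply Lemma~\ref{l:cvp}. A yes-instance gives a system with a $0/1$ solution. In a no-instance, the distance exceeds $d^{a+c_0+2}r\ge13gdr$. So every integer solution has an entry of absolute value greater than $g\ge\gamma n$, and the system is $\gamma$-far.

Theorem~\ref{t:sim} now gives, in polynomial time, an instance with $N\le3840\,\gamma d^{4c_0}$. Since $\gamma^\varepsilon\ge d^{4c_0+1}$, we have
\[
90N^{1-\varepsilon}\le90\cdot3840\,d^{4c_0}\gamma^{1-\varepsilon}<\gamma
\]
for large $d$. Thus (\ref{e:gap}) holds, and the approximation algorithm tells the two cases apart.\qed

\remark We have not tried to optimize $\delta$ in Theorem~\ref{t:np}. The proof of Theorem~\ref{t:cvp} is unlikely to yield NP-hardness, because {\sc GapCVP} with the factors used there lies in coNP \cite{AR05}.\rqed

\section{A Matching Approximation at Full Occupancy}\label{s:alg}
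We now show that a linear factor is achievable on every fully occupied graph. An {\em exchange} on an edge is a sequence of steps that swaps the colors of its two ends and leaves all other colors unchanged. A {\em junction} is a vertex of degree at least three.

The next lemma combines two known identities. The first is due to Yu and Rus \cite{YR15} (see also \cite[Lemma 4.2]{MY26}), and the second is the usual commutator of permutation puzzles. Permutations are composed from right to left.

\begin{lemma}\label{l:ex}
Let $H$ be 2-edge-connected and fully occupied by two groups. On any edge $uv$ such that $v$ is a junction of $H$, an exchange can be made in at most four steps.
\end{lemma}
\pf Take a cycle $C$ through $uv$, and an edge at $v$ that is not on $C$. The latter edge also lies on a cycle. Follow that cycle from $v$ until it first returns to $C$, at a vertex $w$.

If $w\ne v$, there are three internally disjoint paths $P_1,P_2,P_3$ from $w$ to $v$, where $P_1$ ends with the edge $uv$. Let $\pi_{ij}$ be the rotation that goes forward along $P_i$ and backward along $P_j$. The product $\pi_{23}\pi_{12}$ fixes $v$ and the inner vertices of $P_2$. It sends $u$ to $\pi_{13}(v)$, and it agrees with $\pi_{13}$ elsewhere. So $\pi_{13}^{-1}\pi_{23}\pi_{12}$ is the transposition of $u$ and $v$.

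If $w=v$, there are two cycles that meet only in $v$. Let $\alpha$ and $\sigma$ be their rotations, with $\alpha(v)=u$. Then $\alpha\sigma\alpha^{-1}\sigma^{-1}$ is a 3-cycle on $v$, $u$, and $\sigma(v)$. If $u$ and $v$ have the same color, there is nothing to do. Otherwise $\sigma(v)$ has the color of one of them, and the 3-cycle or its inverse is an exchange.\qed

\begin{theorem}\label{t:alg}
There is a polynomial-time algorithm that decides whether a fully occupied two-group instance is solvable and, if it is, returns a plan with at most $14K$ steps, where $K$ is the minimum total distance. This plan is within a factor $14N$ of optimal for each of the four objectives.
\end{theorem}
\pf Bridges are never used. We delete them and solve the components one after another. The minimum total distance is additive over components, so we may consider a single component $H$ and let $K$ denote its optimum.

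If $H$ has different numbers of red robots in $x_I$ and $x_G$, the instance is unsolvable. Otherwise, a single vertex needs no steps. If $H$ is a cycle, we try all shifts in both directions. Either none works, or the shortest one that works takes at most $K$ steps.

In the remaining case, $H$ is 2-edge-connected and has a junction. Its edges are partitioned into {\em threads}. These are paths $v_0,\dots,v_\ell$ whose ends are junctions, possibly equal, and whose inner vertices have degree two in $H$. A thread may be numbered from either end.

{\bf Exchanges along a thread.} A cycle through $v_0v_1$ contains the whole thread. To make an exchange on the edge $v_iv_{i+1}$, which we say has index $i$, rotate this cycle $i$ times toward $v_0$, apply Lemma~\ref{l:ex} to $v_0v_1$, and rotate back. Between consecutive exchanges, opposite rotations cancel. So exchanges with indices $i_1,\dots,i_q$ take at most
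\begin{equation}\label{e:sweep}
4q+i_1+\sum_{k=1}^{q-1}|i_{k+1}-i_k|+i_q
\end{equation}
steps.

{\bf The plan.} Let $X$ be the set of vertices that must change from red to blue, and let $Y$ be the set of those that must change from blue to red. Compute a perfect matching between $X$ and $Y$ that minimizes the sum $W$ of the distances in $H$. In any plan, the net motion of the red robots is an integer flow with unit supplies on $X$ and unit demands on $Y$. Decomposing it into paths and cycles shows that $W\le K$.

For each matched pair, take a shortest path, with edges $e_1,\dots,e_p$, and make exchanges on
\[
e_1,\dots,e_{p-1},e_p,e_{p-1},\dots,e_1 .
\]
This swaps the colors of the two ends and no others. Treating the pairs in any order therefore solves the instance.

Suppose that the path contains a junction, and cut it at its junctions. Each piece is an initial segment of a suitably numbered thread. By (\ref{e:sweep}), one pass over a piece with $q$ edges takes at most $6q$ steps in either direction. So the path takes at most $12p$ steps.

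Every other path lies among the inner vertices of one thread. We treat all such paths of a thread together. Fix a numbering of the thread, start each path at its end of lower index, and sort the paths by that end. By (\ref{e:sweep}), this takes at most $10p$ steps for each path of length $p$, plus $2\ell$ steps for the thread, where $\ell$ is its length.

Such a thread has an inner vertex that must change color. Hence every plan rotates a cycle through the thread and uses all $\ell$ of its edges. Threads are edge-disjoint, so these lengths $\ell$ sum to at most $K$. Altogether, the plan has at most $12W+2K\le14K$ steps. It is found in polynomial time, since $W$ and the sum of the thread lengths are both at most $N^2$.

{\bf The ratios.} Return to the whole instance. By (\ref{e:obj}), the optima of $\Tm$ and $\Dm$ are at least $K/N$, and those of $\Ts$ and $\Ds$ are at least $K$. Our plan has $\Dm\le\Tm\le14K$ and $\Ds\le\Ts\le14NK$.\qed

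\section{Conclusion}\label{s:con}
Two groups of robots give two conservation laws, and alternating corridors couple them strongly enough to express any integer linear system. As a result, all four objectives are NP-hard to approximate within some polynomial factor. Under the lattice assumption, the best ratio for fully occupied two-group instances is larger than $N^{1-\varepsilon}$ for every $\varepsilon>0$, and it is at most $14N$.

Several questions remain. We do not know the largest exponent for which approximation is NP-hard, and it may differ between the objectives. Our reduction also relies on the freedom to assign goals within a group, since labels would fix the shift of every train. It therefore gives no lower bound for labeled robots. Finally, Theorem~\ref{t:alg} uses full occupancy both to discard bridges and to charge for whole threads. We expect that this restriction can be removed.

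\begin{conjecture}
Each of the four objectives has an $O(N)$-approximation for two-group MPP with any number of empty vertices.
\end{conjecture}

\end{document}
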